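# Worst-Case Step Counts for Adjoint Broyden without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

On affine systems in $n$ variables, the adjoint Broyden method with exact line-search reproduces GMRES and terminates within $n$ steps. We study how much of this survives for nonlinear maps with uniformly well conditioned, Lipschitz continuous Jacobians and Kantorovich number $h$. If all steps pass a two-sided interpolation test, the unrestarted method with tangent or secant update halves the residual within $O(n+n^2h^2)$ steps. This is sharp up to a logarithm. For $h$ above an absolute constant and $n\ge C\log h$, we construct a problem on which exact line-searches pass the test and $c\,n^2h^2/\log(nh)$ steps are needed, although the initial Jacobian is exact. In a second example GMRES solves every linearization within 28 steps, so damped Newton-GMRES halves the residual with $O(h)$ Jacobian-vector products. For large $h$, adjoint Broyden with exact line-search needs $c\min\{n,e^{ch^2}\}$ steps there.

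**Keywords:** nonlinear equations, adjoint Broyden update, generalized minimal residual, global complexity, lower bounds, restarts

## 1 Introduction and Motivation

Griewank, Schlenkrich and Walther [GSW07] proved that the adjoint Broyden method with a linearly exact line-search generates the GMRES iterates on nonsingular affine systems. On regular nonlinear systems the method converges globally [SW09] under a line-search going back to [Gri86]. Its local R-order is at least the positive root of $\rho^n(\rho-1)=1$ [GSW08]. One might therefore hope that it is never much more expensive than a damped Newton method with GMRES as inner solver.

We show that this hope fails in two ways. Let $h=L\|F(x_0)\|/\mu^2$, where $L$ is a Lipschitz constant of the Jacobian and $\mu$ a lower bound on its singular values. Damped Newton halves the residual in $O(1+h)$ outer steps, each requiring at most $n$ Jacobian-vector products. For well conditioned problems with large $h$ and $n\ge C\log h$, the worst case of unrestarted adjoint Broyden is the *square* of that product count, up to a logarithm. This refers to steps passing the test of Definition 3 (Theorems 5 and 11). Moreover, in high dimension the method can need exponentially many steps in $h^2$ even if GMRES solves every linearization in a bounded number of steps (Theorem 8).

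We know of no earlier global step count for adjoint Broyden on nonlinear problems. The only lower bound known to us is the $n$ steps forced by a cyclic shift [NRT92, GSW07]. Explicit rates for other quasi-Newton methods are local [LYZ21], or rest on convexity [JJM24, Rod24] or monotonicity [JM24]. Recent lower bounds concern BFGS on convex functions [DJYZ26] and methods of Gauss-Newton type [YG26]. Whether and how to reset adjoint Broyden is left open in [GSW07], and the benefit of restarts has been observed for nonlinear GMRES [HRX26]. Our examples quantify the cost of keeping obsolete information.

Several tools are borrowed. Log-determinant potentials are standard in quasi-Newton theory [BN89], and ours expresses the heredity exploited in [GSW08]. Prescribing iterates first and interpolating a function afterwards follows Powell [Pow84]. Lemma 9 is an explicit relative of the approximation of normal operators by nilpotent ones [Her74]. Moving a vector far by many slowly turning projections, with little loss of norm, is a device used for example in [KP17].

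Section 2 specifies the method, and Section 3 proves the upper bound. Section 4 develops a calculus for singular steps. The two examples are built in Sections 5 and 6.

## 2 Description of the Method and the Problem Class

All norms are Euclidean or spectral, and arithmetic is exact. We write $F_k=F(x_k)$ and $F_k'=F'(x_k)$.

**Definition 1 (Problem class)** *A continuously differentiable $F:\mathbb R^n\to\mathbb R^n$ with $F(0)\ne0$ belongs to $\mathcal F(n,\kappa,h)$ if there are $\mu>0$ and $L\geq 0$ such that, for all $x,\tilde x,s$,*
$$\mu\|s\|\le\|F'(x)s\|\le\kappa\mu\|s\|,\qquad \|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|,\qquad L\|F(0)\|\le h\mu^2 .$$

By Hadamard's theorem [OR70], a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $\|F(x)-F(\tilde x)\|\ge\mu\|x-\tilde x\|$.

**Algorithm 2 (Adjoint Broyden [GSW07])** *Set $x_0=0$, $v_0=F_0/\|F_0\|$, $\iota=\operatorname{sign}(v_0^\top F_0'v_0)\|F_0'v_0\|$ with $\operatorname{sign}(0)=1$, and $A_0=\iota I-v_0v_0^\top(\iota I-F_0')$. For $k=1,2,\dots$, while $F_{k-1}\neq0$:*

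1. *Put $s_k=-\operatorname{adj}(A_{k-1})F_{k-1}$. If this vanishes, take a nonzero null vector of $A_{k-1}$.*
2. *Choose $\alpha_k\in\mathbb R$ and put $x_k=x_{k-1}+\alpha_ks_k$.*
3. *Put $\sigma_k=(A_{k-1}-J_k)s_k$. Here $J_k=F_k'$ (tangent option), or $J_k$ is the mean of $F'$ between $x_{k-1}$ and $x_k$ (secant option).*
4. *Put $A_k=A_{k-1}-v_kv_k^\top(A_{k-1}-F_k')$ with $v_k=\sigma_k/\|\sigma_k\|$.*

If $\sigma_k=0$ we set $v_k=0$ and continue. This never happens during the steps counted in our examples.

### Line-Search Requirements

**Definition 3** *A step is **exact** if $\alpha_k$ minimizes $\|F(x_{k-1}+\alpha s_k)\|$ over $\mathbb R$. It is **admissible** if either $\alpha_k=0=F_{k-1}^\top F_{k-1}'s_k$, or $\alpha_k\ne0$ and*
$$\rho_k\equiv-\frac{F_{k-1}^\top(F_k-F_{k-1})}{\|F_k-F_{k-1}\|^2}\in\Big[\frac23,\,2\Big].$$

The number $\rho_k$ is the factor by which one more vector interpolation, as in [Gri86, GSW07], would change $\alpha_k$. Admissible steps always exist, since along a descent direction $\rho_k$ varies continuously from $+\infty$ towards $0$. On affine problems, nontrivial exact steps have $\rho_k=1$.

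### The Newton Benchmark

Suppose that at some point $\|F+F's\|\le\|F\|/2$ and $\|F's\|\le\|F\|\le\|F_0\|$. For $t=\min\{1,1/(2h)\}$, Taylor's theorem gives
$$\|F(x+ts)\|\le(1-t/2+ht^2/2)\|F(x)\|\le(1-t/4)\|F(x)\|.\tag{1}$$
Thus $O(1+h)$ damped Newton steps halve the residual, as is well known [PT17].

## 3 An Upper Bound via Determinants

In this section we scale $x$ and $F$ so that $\mu=\|F_0\|=1$ and $L\le h$. Let $\Delta_k=\|x_k-x_{k-1}\|$ and $\tau_k=\|\sigma_k\|/\|s_k\|$.

**Lemma 4 (Accumulated heredity)** *For arbitrary multipliers $\alpha_k$,*
$$\sum_{k=1}^K\log(1+\tau_k^2)\le n\log(1+4\kappa^2)+nh\sum_{k=1}^K\Delta_k .$$

**Proof:** Let $\Phi(D)=\log\det(I+D^\top D)\ge0$. The function $\log(1+t^2)$ is 1-Lipschitz, so Weyl's inequality for singular values gives $|\Phi(D+E)-\Phi(D)|\le n\|E\|$.

Put $D=A_{k-1}-J_k$, $M=I+D^\top D$ and $w=D^\top v_k$. By Cauchy-Schwarz,
$$\frac{\det(M-ww^\top)}{\det M}=1-w^\top M^{-1}w\le1-\frac{(w^\top s_k)^2}{s_k^\top Ms_k}=\frac1{1+\tau_k^2}.$$
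Hence $\Phi((I-v_kv_k^\top)D)\le\Phi(D)-\log(1+\tau_k^2)$. Furthermore,
$$A_k-F_k'=(I-v_kv_k^\top)(D+J_k-F_k'),\qquad \|F_{k-1}'-J_k\|+\|J_k-F_k'\|\le h\Delta_k .$$
It follows that
$$\Phi(A_k-F_k')\le\Phi(A_{k-1}-F_{k-1}')-\log(1+\tau_k^2)+nh\Delta_k .$$
Now sum over $k$ and use $\|A_0-F_0'\|\le2\kappa$. □

**Theorem 5** *Let $F\in\mathcal F(n,\kappa,h)$ and let all steps be admissible. Then Algorithm 2, with either option, reaches $\|F_k\|\le\|F_0\|/2$ within*
$$C\,\big(n^2h^2+n\log(2\kappa)+\kappa^4\big)$$
*steps, where $C$ is absolute.*

**Proof:** Admissibility gives $\|F_{k-1}\|^2-\|F_k\|^2\ge\|F_k-F_{k-1}\|^2/3\ge\Delta_k^2/3$. Thus $\sum\Delta_k^2\le3$, and $S\equiv\sum_{k\le K}\Delta_k\le\sqrt{3K}$.

Suppose $\|F_{K-1}\|>1/2$, and consider a step $k\le K$ with $\tau_k\le1/4$ and $h\Delta_k\le1/4$. Then
$$\|(A_{k-1}-F_{k-1}')s_k\|\le\|s_k\|/2\le\|F_{k-1}'s_k\|/2 .$$
As $A_{k-1}s_k$ is a multiple of $F_{k-1}$, the vector $F_{k-1}'s_k$ makes an angle of at most $30^\circ$ with the line spanned by $F_{k-1}$. Therefore $\alpha_k\ne0$ and
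$$2\kappa^2\Delta_k^2\ge|F_{k-1}^\top(F_k-F_{k-1})|\ge\tfrac12\big(\tfrac{\sqrt3}2-\tfrac18\big)\Delta_k\ge\Delta_k/3 .$$
So $\Delta_k\ge1/(6\kappa^2)$, and there are at most $108\kappa^4$ such steps.

At most $4hS$ steps have $h\Delta_k>1/4$. By Lemma 4, at most $17(n\log(1+4\kappa^2)+nhS)$ have $\tau_k>1/4$. Altogether $K=O(\kappa^4+n\log(2\kappa)+nh\sqrt K)$, which implies the claim. □

For comparison, suppose we set $\alpha_k=0$ whenever the above angle exceeds $30^\circ$, and search exactly otherwise. Each stationary step lowers the rank of $A_k-F_k'$, so at most $n$ of them occur in succession. Each other step achieves the decrease (1). This inexact Newton regime, mentioned in [GSW07], needs only $O(n(1+h))$ steps, but no longer produces all GMRES iterates.

## 4 Chains of Singular Steps

From now on all constants, including those in $O(\cdot)$, are absolute. A matrix $H$ *fixes* a subspace $W$ if $Hw=w=H^\top w$ for all $w\in W$. It *acts on* $W$ if it fixes $W^\perp$.

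A matrix is *tame* if it and its inverse are $O(1)$. A smooth family is tame if, in addition, its first two derivatives are $O(1)$. By polar decomposition, a tame matrix of positive determinant is joined to $I$ by a tame path $e^{\lambda S_1}e^{\lambda S_2}$, with $S_1$ skew and $S_2$ symmetric.

### Twisting

Let $\Gamma(\lambda)$, $0\le\lambda\le1$, be a tame path. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[1,\infty)$, and has $|t\chi'(t)|$ below a sufficiently small constant. This is possible because $\int_0^1dt/t$ diverges. For $\omega\ge1$ consider
$$y\mapsto\Gamma\big(\chi(\omega\|y\|)\big)\,y .\tag{2}$$
This map equals $\Gamma(1)y$ near 0 and $\Gamma(0)y$ for $\|y\|\ge1/\omega$. Its Jacobian is $\Gamma$ plus a small rank-one term, and is therefore tame. Its second derivative is $O(\omega)$. We can thus *twist* an affine map inside a ball, changing the Jacobian at the centre but not the value there.

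### The First Step

Write $\mathbb R^n=\operatorname{span}(p,q)\oplus X$ orthogonally, with $p,q$ orthonormal. Fix a unit vector $g\in X$ and a vector $f\in X$ with $f\perp g$ and $f=O(1)$. Put
$$F_0=p+f,\qquad\beta=\|F_0\|,\qquad u=g+q-\beta p,\qquad\Pi=I_X-gg^\top .$$
Let $J_*$ act on $\operatorname{span}(p,q,g)$ by $p\mapsto p+\beta q$, $q\mapsto g$, $g\mapsto-q$. Its determinant is 1.

For invertible $N:X\to X$, let $K(N)$ map $F_0$ and $q$ to themselves and equal $N^{-1}$ on $X$. Put $J(N)=K(N)J_*$, so that $J(N)F_0=F_0+\beta q$. We say that the iteration is *in state $B$* at $x_k$ if, for some $N$,
$$F_k'=J(N),\qquad A_kJ_*^{-1}=\begin{bmatrix}I_2&0\\ *&BN^{-1}\end{bmatrix},\qquad u^\top A_k=0,\qquad u^\top F_k\ne0 .$$

Both examples will satisfy
$$A_0=I,\qquad x_1=-F_0/2,\qquad F_1=(F_0-\beta q)/2,\qquad F_1'=J(N).\tag{3}$$
Then $\rho_1=1$, and $\sigma_1=\beta q$ under either option. Hence $A_1=I-qq^\top+q(\beta p-g)^\top$, which gives $u^\top A_1=0$. Also $u^\top F_1=-\beta$. The matrix $A_1J_*^{-1}$ maps $p\mapsto p+\beta g$ and $q\mapsto q-g$, and it equals $\Pi$ on $X$. So the iteration is in state $\Pi N$ at $x_1$.

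All later residuals that we consider differ from $F_1$ only in $X$. Consequently
$$\|F_k\|^2\ge(1+\beta^2)/4>\|F_0\|^2/4 .\tag{4}$$

### Running through a Chain

**Definition 6 (Chain)** *Let $g,w_1,\dots,w_d\in X$ be orthonormal. An invertible $G$ acting on their span is a **chain** on $w_1,\dots,w_d$ if $Gw_j\in\operatorname{span}(g,w_1,\dots,w_{j-1})$ for all $j$. The **cyclic chain** is the permutation $g\mapsto w_d\mapsto\dots\mapsto w_1\mapsto g$.*

The next lemma says that the method spends $d$ steps deleting a chain from the left of its state, while changes of the Jacobian are appended on the right.

**Lemma 7 (Deletion)** *Let the iteration be in state $\Pi GH$ at $x_k$, with $F_k'=J(N)$. Here $G$ is a chain on $w_1,\dots,w_d$, and $H$ is invertible and fixes these vectors. Let $P_j$ project orthogonally onto $\operatorname{span}(w_1,\dots,w_j)$, and put $x^{(j)}=x_k-J_*^{-1}NP_jF_k$. Suppose that for $j=1,\dots,d$:*

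*(a) $F(x^{(j)})=F_k-P_jF_k$;*

*(b) $F'(x^{(j)})=J(NE_j)$, where $E_j$ fixes $w_j$;*

*(c) $x^{(j)}$ is the unique minimizer of $\|F\|$ on the line through it with direction $J_*^{-1}Nw_j$.*

*Then exact line-searches give $x_{k+j}=x^{(j)}$ under either option. These steps are admissible, and the state at $x_{k+d}$ is $\Pi HE_d$.*

**Proof:** We show inductively that the lower right block of $A_{k+j}J_*^{-1}$ is $B_jN^{-1}$, where
$$B_j=(I-P_j)\Pi GH+P_j .$$
The equation $B_{j-1}y=0$ means that $P_{j-1}y=0$ and
$$GHy\in\operatorname{span}(g,w_1,\dots,w_{j-1})=G\operatorname{span}(w_1,\dots,w_j).$$
Hence the kernel of $B_{j-1}$ is spanned by $w_j$. The matrix $A_{k+j-1}$ therefore has rank $n-1$, with right null vector $J_*^{-1}Nw_j$ and left null vector $u$. Since $u^\top F_{k+j-1}\ne0$, the adjugate step is a nonzero multiple of that right null vector. By (c) it leads to $x^{(j)}$.

By (a) and (b), both options give $v_{k+j}=\pm w_j$. If $w_j^\top F_k\ne0$ then $\rho_{k+j}=1$. Otherwise the step is trivial and the directional derivative vanishes. In both cases it is admissible.

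As $w_j^\top(NE_j)^{-1}=w_j^\top N^{-1}$, the update replaces $B_{j-1}$ by $(I-w_jw_j^\top)B_{j-1}+w_jw_j^\top=B_j$. The first two rows and the conditions on $u$ persist because $w_j\perp p,q,u$. Finally $B_d=\Pi H$, since $(I-P_d)\Pi G=(I-P_d)\Pi$ and $P_dH=P_d$. □

## 5 Separation from Newton-GMRES

In the first example, each change of the Jacobian doubles the length of the stagnation.

**Theorem 8** *There are absolute constants $\kappa_0,h_0,c>0$ such that for $h\ge h_0$ and $n\ge8$ some $C^\infty$ map $F\in\mathcal F(n,\kappa_0,h)$ has the following properties.*

*(i) GMRES solves every linear system with a matrix $F'(x)$, $x\in\mathbb R^n$, within 28 steps. Hence damped Newton-GMRES halves the residual with $O(h)$ Jacobian-vector products.*

*(ii) Algorithm 2 with exact line-search and either option has $\|F_k\|>\|F_0\|/2$ for all $k\le c\min\{n,e^{ch^2}\}$. These steps are admissible.*

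**Proof:** *The permutations.* Let $r\ge1$ and $n_j=3(2^j-1)$. In $X$ take orthonormal vectors
$$g,\qquad e_1,e_1',\dots,e_r,e_r',\qquad b_1,\dots,b_{n_r}.$$
We identify permutations of these vectors with matrices acting on their span.

Starting from $Q_0=I$, we choose permutations $Q_j$ of $b_1,\dots,b_{n_j}$ that consist entirely of 3-cycles, such that $Q_{j-1}^{-1}Q_j$ is a single $n_j$-cycle. If $Q_{j-1}$ has $m$ cycles of length three, then $Q_j$ will have $2m+1$, numbered $0,\dots,2m$. Arrange that the $i$th old cycle meets the new cycles $2i-2$, $2i-1$ and $2i$. Multiplication by a 3-cycle whose points lie in three different cycles merges those cycles. The $m$ factors of $Q_{j-1}^{-1}$ thus merge all cycles of $Q_j$.

Let $\hat Q_j$ extend $Q_j$ by 3-cycles covering the remaining $b_i$. Let $S_i$ swap $e_i$ and $e_i'$, and put $S=S_1\cdots S_r$. Let $T_j$ be the cycle $g\mapsto e_j'\mapsto b_1\mapsto g$. With $M_0=T_0=I$, define
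$$N_j=\hat Q_jST_j,\qquad M_j=Q_jS_1\cdots S_jT_j,\qquad H_j=M_j^{-1}N_j,$$
$$G_j=M_{j-1}^{-1}M_j=T_{j-1}^{-1}\,(Q_{j-1}^{-1}Q_j)\,S_jT_j .$$
The permutation $(Q_{j-1}^{-1}Q_j)S_jT_j$ is a single cycle. It runs from $g$ through $e_j$, $e_j'$ and all of $b_1,\dots,b_{n_j}$, visiting $b_1$ last. For $j>1$, the factor $T_{j-1}^{-1}$ merely replaces $b_1$ in this cycle by $e_{j-1}'$. Thus $G_j$ is a cyclic chain on $n_j+2$ vectors, the last of which is $e_j$. All these vectors are fixed by $H_j$.

*The map.* Put $\varepsilon=r^{-1/2}$, $f=\varepsilon\sum e_i$ and $\bar N=N_{r+1}=\hat Q_rS$. Consider the affine map $\bar F(x)=F_0+J(\bar N)x$ and the points
$$\bar x_1=-F_0/2,\qquad\bar x_{j+1}=\bar x_j-\varepsilon e_j'/2 .$$
They satisfy $\bar F(\bar x_j)=(p-\beta q)/2+f_j$, where $f_j=\frac\varepsilon2\sum_{i\ge j}e_i$.

The matrices $\hat Q_r$ and $\hat Q_j$ are conjugate by a permutation of the $b_i$. Changing the sign on one 3-cycle, if necessary, makes the conjugating matrix a rotation. Hence there is a tame orthogonal path
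$$N_j(\lambda)=O_j(\lambda)\hat Q_rO_j(\lambda)^\top S\,T_j(\lambda)$$
from $\bar N$ to $N_j$. Here $O_j(\lambda)$ acts on the span of the $b_i$, and $T_j(\lambda)$ is a plane rotation in $\operatorname{span}(g,e_j',b_1)$. Note that $N_j(\lambda)e_i=e_i'$ for all $i$ and $\lambda$. For $j\le r$ we twist $\bar F$ along $J(N_j(\lambda))$ in the ball of radius $\varepsilon/5$ about $\bar x_j$. These balls are disjoint.

One more twist is needed at the origin. Write $K(\bar N)=U+(f-\bar N^{-1}f)p^\top$ with $U=I_2\oplus\bar N^{-1}$, and use the path
$$O(\lambda)\big[U+(1-\lambda)(f-\bar N^{-1}f)p^\top\big]O(\lambda)^\top J_*(\lambda).$$
Here $O(\lambda)$ rotates $p$ into $F_0/\beta$, and $J_*(\lambda)$ leads from $J_*$ to $I$ while acting on $\operatorname{span}(p,q,g)$. We take a constant radius below $1/5$, so small that $\|F\|>0.9\beta$ in this ball.

The resulting $F$ has tame Jacobians and $L=O(\sqrt r)$. The matrix $F'(0)$ fixes $F_0$, so $A_0=I$.

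*Assertion (i).* Every $F'(x)$ differs by rank at most 6 from an orthogonal matrix annihilated by $(t^3-1)(t+1)$. Near $\bar x_j$, the ranks contributed by $T_j(\lambda)$, the $p$-column of $K$, the factor $J_*$ and the twist are at most 2, 1, 2 and 1. Near the origin they total at most 5.

Under that orthogonal matrix, the right-hand side and the range of the perturbation generate an invariant subspace of dimension at most $4\cdot7$. This subspace is also invariant under $F'(x)$, which proves (i).

*Assertion (ii).* The first search line misses the balls about $\bar x_j$ for $j\ge2$, as the $e_1'$-coordinate shows. Since $J(N)F_0$ does not depend on $N$, we have $F=\bar F$ on this line outside the ball about 0. The unique minimizer is therefore $\bar x_1$, with value $\beta/\sqrt2$, and (3) holds with $N=N_1$.

All later search lines lie in $\bar x_1+J_*^{-1}X$, which misses the ball about 0. On this affine space $\|F\|=\|\bar F\|$, because for $y\in X$
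$$\|f_j+N_j(\lambda)^{-1}y\|=\|N_j(\lambda)f_j+y\|=\|\bar Nf_j+y\| .$$
So $\|F\|^2$ is a strictly convex quadratic on each such line. Conditions (a) and (b) of Lemma 7 make $x^{(j)}$ stationary on its line, and hence imply (c).

Suppose that the state at $\bar x_j$ is $\Pi M_{j-1}^{-1}N_j=\Pi G_jH_j$, as it is for $j=1$. Among the vectors of the chain $G_j$, only the last one, $e_j$, is not orthogonal to the residual. Its step leads to $\bar x_{j+1}$, and $N_j^{-1}N_{j+1}$ fixes $e_j$. By Lemma 7, after $n_j+2$ steps we reach $\bar x_{j+1}$ in state
$$\Pi H_jN_j^{-1}N_{j+1}=\Pi M_j^{-1}N_{j+1}.$$
By induction, (4) holds for at least $n_r$ steps. It remains to take the largest $r$ with $3+2r+n_r\le n$ and $C\sqrt r\le h$, for a suitable constant $C$. □

## 6 A Quadratic Lower Bound

To approach Theorem 5, many very short steps must add up to a long displacement. The displacement changes the Jacobian, which supplies new chains, which in turn produce more short steps. The obstacle is heredity, which tends to exclude directions on which $A_k$ is already correct. We circumvent it with an exponentially small perturbation.

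### Hiding a Correct Direction in a Chain

**Lemma 9 (Cell)** *Let $\ell$ be sufficiently large, $\nu=20^{-\ell}$, and let $g,w_{-\ell},\dots,w_\ell$ be orthonormal. There are a tame chain $\tilde G$ on $w_{-\ell},\dots,w_\ell$, a unit vector $z$ in the span $W$ of the $w_j$, and a tame $G$ such that:*

*(i) $\|z-w_0w_0^\top z\|\le1/12$;*

*(ii) $G$ fixes $z$, and $G-\tilde G=O(\nu)$;*

*(iii) $G=VC$, where $C$ is a cyclic chain on an orthonormal basis of $W\cap z^\perp$, and $V$ is tame and acts on $W\cap z^\perp$.*

**Proof:** Put $b=20+1/20$, $c_0=400$, and $c_j=1$ for $j\ne0$. The numbers $\gamma_j=20^{-|j|}$ satisfy, for all integers $j$,
$$b\gamma_j-c_j\gamma_{j+1}=\gamma_{j-1},\qquad b\gamma_j-c_j\gamma_{j-1}=\gamma_{j+1}.\tag{5}$$
Let $U$ act on $W$ by $Uw_j=bw_j-c_jw_{j-1}$, with $w_{-\ell-1}=0$. Since $\|(I-U/b)^k\|\le400\,b^{-k}$ on $W$, the matrix $U$ is tame. Let $\tilde G$ be $U$ times the cyclic chain on $w_{-\ell},\dots,w_\ell$.

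Let $z$ be the normalization of $\sum_{|j|<\ell}\gamma_jw_j$. Then (i) holds because $2/399<1/144$. By (5), the vectors $\tilde Gz-z$ and $\tilde G^\top z-z$ vanish apart from $O(1)$ entries of size $O(\nu)$. With $P=I-zz^\top$, the matrix $G=P\tilde GP+zz^\top$ therefore satisfies (ii) and is tame.

We have $Gw_{-\ell}=g$ and $G^\top g=w_{-\ell}$. Choose the basis for $C$ to begin with $w_{-\ell}$. Then $V=GC^{-1}$ fixes $g$ and $z$, which gives (iii). □

We call the $2\ell$-dimensional space $W\cap z^\perp$ a *cell*. The matrix $G$ involves only the cell and $g$. Afterwards, any unit vector orthogonal to both may be given the role of $z$.

### A Periodic Supply of Chains

Let $m$ be even. A *bank* is the orthogonal sum of $m$ cells and one further unit vector $e$. Let $R$ be the quarter rotation $e\mapsto g\mapsto-e$. Both $R$ and $R^{-1}$ are chains on $e$.

The product of the $m$ copies of $G$ equals $\hat VC_0$. Here $\hat V$ is the direct sum of the copies of $V$, and $C_0$ is the cyclic chain on the concatenated bases. Partial products have the same form, so they too are tame.

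Every orthogonal matrix is a product of two symmetric orthogonal ones, since a plane rotation is a product of two reflections. Polar decomposition in each cell thus gives $\hat V=\Sigma_1\Sigma_2\Sigma_3$ with tame symmetric factors. Their determinants are positive because $m$ is even.

Let $C_j$ be a cyclic chain on an orthonormal eigenbasis of $\Sigma_j$ in the sum of the cells. Define
$$\Omega_0=\hat VC_0R,\quad\Omega_2=\Sigma_3^{-1}C_3R,\quad\Omega_4=\Sigma_2^{-1}C_2R,\quad\Omega_6=\Sigma_1^{-1}C_1R,$$
$$\Omega_1=R^{-1}C_0^{-1},\quad\Omega_3=R^{-1}C_3^{-1},\quad\Omega_5=R^{-1}C_2^{-1},\quad\Omega_7=R^{-1}C_1^{-1}.$$
Each of $\Omega_1,\dots,\Omega_7$ is a product of two chains on orthogonal subspaces. Their purpose is to undo $\Omega_0$.

Take nine mutually orthogonal banks, indexed modulo 9 by superscripts. Let $Y$ be the sum of the banks and $\operatorname{span}(g)$.

**Lemma 10 (Loop)** *There are an absolute integer $\Theta$ and a tame family $N(\theta,\lambda)$ acting on $Y$, with $\theta\in\mathbb R/\Theta\mathbb Z$ and $0\le\lambda\le1$, such that for all integers $\varphi\ge0$:*

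*(i) $N(\theta,0)=N(0,1)=\Omega_0^{(0)}$ for all $\theta$;*

*(ii) $N(\varphi+1,1)=N(\varphi,1)\,\Omega_1^{(\varphi-1)}\Omega_2^{(\varphi-2)}\cdots\Omega_7^{(\varphi-7)}\,\Omega_0^{(\varphi+1)}$;*

*(iii) $N(\varphi,1)^{-1}N(\theta,1)$ fixes bank $\varphi$ for $\varphi\le\theta\le\varphi+1$.*

**Proof:** For a single bank, $Z_j=R^{-1}C_jR$ acts on that bank. Its determinant is 1, because $C_j$ is a cycle of odd length. Let $\Xi_0,\dots,\Xi_8$ be
$$I,\quad\hat VZ_0,\quad\hat V,\quad\Sigma_1\Sigma_2Z_3,\quad\Sigma_1\Sigma_2,\quad\Sigma_1Z_2,\quad\Sigma_1,\quad Z_1,\quad I .$$
The $\Sigma_j$ commute with $R$, so
$$\Xi_j\Omega_j=R^{(-1)^j}\,\Xi_{j+1},\qquad j=0,\dots,7.\tag{6}$$
Join $I$ to each of $\Sigma_1,\Sigma_2,\Sigma_3,Z_0,\dots,Z_3$ by a tame path acting on the bank. Multiply these paths in that order, with independent parameters. This gives a tame family $\Xi$ on $[0,1]^7$ that takes all the values $\Xi_j$ at vertices.

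Now consider $\mathcal G=P\,\Xi^{(0)}\cdots\Xi^{(8)}$, where $P$ is a rotation of $\operatorname{span}(g,e^{(0)},\dots,e^{(8)})$. This is a tame family on $\mathcal M=SO(10)\times[0,1]^{63}$. Start with $P=I$, with bank 0 at $\Xi_1$, and with bank $-j$ at $\Xi_j$ for $1\le j\le8$.

Under (ii), each bank receives $\Omega_0,\dots,\Omega_7$ in cyclic order. The matrix $\Xi^{(i)}$ commutes with the factors of the other banks. By (6), each right multiplication therefore advances one $\Xi^{(i)}$ and multiplies $P$ on the right by a quarter rotation of that bank.

Connect the resulting points by a smooth curve $\theta\mapsto\mathcal M$ that is constant near the integers. On $[\varphi,\varphi+1]$ keep the parameters of bank $\varphi$ constant, and move $P$ by right factors that fix $e^{(\varphi)}$. This yields the property in (iii).

Choose these moves with period 9. After nine of them the cube parameters have returned and $P$ is a signed permutation, which has finite order. So the curve is periodic. Traversed twice, it is smoothly contractible to its starting point, since $\pi_1(\mathcal M)=\mathbb Z/2$.

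The curve and its contraction do not depend on $\ell$ or $m$. Compose the contraction with $\mathcal G$, and multiply on the left by the constant tame matrix that ensures (i). □

### The Main Example

**Theorem 11** *There are absolute constants $\kappa_0,h_0,C,c>0$ with the following property. For $h\ge h_0$ and $n\ge C\log h$ there is a $C^\infty$ map $F\in\mathcal F(n,\kappa_0,h)$ with $A_0=F'(0)=I$ on which Algorithm 2, with exact line-search and either option, has*
$$\|F_k\|>\|F_0\|/2\qquad\text{for all }k\le c\,\frac{n^2h^2}{\log(nh)} .$$
*All these steps are admissible.*

**Proof:** Let $\omega\ge1$ be an integer, and let $m$ be even and larger than a suitable constant. Put
$$a=\frac{4\pi}{\omega\Theta m},\qquad i_*=\lfloor a^{-2}\rfloor,$$
and take $\ell$ so large that $\nu\le a^6$. Thus $\omega a=O(1/m)$ is small.

Let $X=T\oplus T'\oplus Y$, where $T$ and $T'$ are planes identified with $\mathbb C$. This uses $16+18\ell m$ dimensions in all. Surplus dimensions are added to $Y$ and are fixed by all matrices. Take $f=(2,2,0)$, so that $\beta=3$. We work in the coordinates
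$$\xi=F_0+J_*x=(\xi_p,\xi_q,t,t',y).$$

*Step 1: The background map.* Choose a smooth $\psi$ with values in $[0,1]$ that equals 1 on $[1/3,5/4]$ and vanishes outside $[1/4,3/2]$. Define
$$\bar F(\xi)=\big(\xi_p,\xi_q,t,t',N(\theta,\lambda)^{-1}y\big),\qquad\theta=\frac{\omega\Theta}{2\pi}\arg t,\qquad\lambda=\psi(|t|)\,\chi(\omega\|y\|).$$
The matrix $N$ varies only where $\|y\|\le1/\omega$ and $|t|\ge1/4$. Hence $\bar F$ is smooth and $\bar F''=O(\omega)$. Its Jacobian is block triangular, with a bounded off-diagonal block and a last diagonal block as in (2). So it is tame.

*Step 2: The prescribed residuals.* Let $\zeta=e^{\mathrm ia}\cos a$. For $0\le i\le i_*+1$ put
$$\eta_i=\big(\tfrac12,\,-\tfrac32,\,\zeta^{\lfloor i/2\rfloor},\,\zeta^{\lceil i/2\rceil},\,0\big).$$
Let $z_i$ be the unit vector along $\eta_{i-1}-\eta_i$. These vectors lie alternately in $T'$ and $T$, so $z_i\perp z_{i+1}$. Since $\zeta\perp1-\zeta$, we also have $z_i\perp\eta_i$ and $\|\eta_{i-1}-\eta_i\|\le a$.

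All powers of $\zeta$ that occur have modulus in $[1/2,1]$. Moreover $|1-\zeta^d|\ge a/2$ for all $d\ge1$. Indeed, it is at least $\sin(da)$ if $da\le\pi/2$, and at least $1-\cos^da\ge1-e^{-\pi a/4}$ otherwise. Consequently
$$\|\eta_i-\eta_{i'}\|\ge a/4\qquad(i\ne i').\tag{7}$$
Finally $\bar F(\eta_i)=\eta_i$ and $\bar F'(\eta_i)=K(\bar N_i)$, where $\bar N_i=N(2\lfloor i/2\rfloor/m,\,1)$.

*Step 3: The prescribed Jacobians.* Round $i=\varphi m+j$, with $1\le j\le m$, will use the $j$th cell of bank $\varphi$. Let $G_i$, $\tilde G_i$ and $W_i$ be given by Lemma 9 for this cell with $z=z_i$. Put
$$H_i=G_{i+1}\cdots G_{(\varphi+1)m}\,R^{(\varphi)}\,N(\varphi,1)^{-1}\bar N_{i-1},\qquad E_i=H_i^{-1}G_i^{-1}\tilde G_iH_i .$$
The matrix $H_i$ is tame and fixes $W_i$, and $E_i=I+O(\nu)$. Define
$$N_0=\bar N_0E_1,\qquad N_i=N_{i-1}\,\bar N_{i-1}^{-1}\bar N_i\,E_{i+1},$$
$$\xi_0=\eta_0,\qquad\xi_i=\xi_{i-1}+N_{i-1}(\eta_i-\eta_{i-1}).$$

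We claim that
$$N_{i-1}^{-1}N_i\ \text{ fixes }\ W_i .\tag{8}$$
For the factor $\bar N_{i-1}^{-1}\bar N_i$ this follows from Lemma 10(iii). The matrices $G_{i+1}$ and $\tilde G_{i+1}$ involve only $g$, another cell and $z_{i+1}\perp z_i$. If $j<m$, then $H_{i+1}$ fixes $W_i$ by Lemma 10(iii) again. If $j=m$, it acts on $g$ and the next bank. This proves (8).

The matrix $N_i\bar N_i^{-1}$ is the product of the factors $\bar N_{i'}E_{i'+1}\bar N_{i'}^{-1}=I+O(\nu)$ over $0\le i'\le i$. Each $\bar N_i$ fixes $T\oplus T'$. For $i\le i_*$ we obtain
$$N_i-\bar N_i=O(a^4),\qquad\xi_i-\eta_i=O(a^3).\tag{9}$$

*Step 4: Interpolation.* Let $\Lambda_i(\xi)=\eta_i+K(N_i)(\xi-\xi_i)$. Choose a smooth $\psi_1$ that equals 1 on $[0,1/10]$ and vanishes on $[1/9,\infty)$, and set
$$F=\bar F+\sum_{i=0}^{i_*}\psi_1\big(\|\bar F-\eta_i\|/a\big)\,(\Lambda_i-\bar F).$$
By (7) the summands have disjoint supports. Since $\bar F$ is bi-Lipschitz, the $i$th support lies within $O(a)$ of $\eta_i$.

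Within that distance, (9) shows that $\Lambda_i-\bar F$ and its first two derivatives are $O(\omega a^2)$, $O(\omega a)$ and $O(\omega)$. The first two derivatives of the cutoff are $O(1/a)$ and $O(1/a^2)$. Hence $F'-\bar F'=O(1/m)$, the Jacobian $F'$ is tame, and $F''=O(\omega)$.

Outside $Y$ we have better bounds. The $p$- and $q$-components of $F$ are exactly $\xi_p$ and $\xi_q$. The $T\oplus T'$-component of $\Lambda_i-\bar F$ is affine, with gradient $O(a^4)$ and with size $O(a^3)$ on the support. So this component of $F''$ is $O(a)$.

Near $x=0$ we have $|t|>3/2$. There $F$ is affine in $x$, with the tame Jacobian $J(\Omega_0^{(0)})$ of positive determinant. We twist it to the Jacobian $I$ in a ball of small constant radius, chosen so that $\|F\|>0.9\beta$ and $\xi_p>3/4$ in the ball. This completes the definition of $F$, and $F\in\mathcal F(n,\kappa_0,O(\omega))$.

*Step 5: The line-searches.* On the first search line $y=0$, so $\bar F(\xi)=\xi$. The line passes through $\eta_0$ with direction $F_0+3q$, and $\Lambda_0=\bar F$ on it. The unit direction has a component of norm $2/3$ in $T\oplus T'$. By (7), the line therefore stays at distance at least $\sqrt5\,a/12>a/9$ from the other $\eta_i$. So $F=\bar F$ on the line outside the twisted ball, and (3) holds with $N=N_0$.

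Next let $\xi\in\eta_0+X$ be a point where $F=O(1)$ and the $Y$-component of $F$ is $O(a)$. Let $s\in X$ be a unit vector with $F^\top F's=0$ at $\xi$. The line $\xi+\alpha s$ misses the twisted ball. With $D=F(\xi+\alpha s)-F(\xi)$, Step 4 gives, for all $\alpha\in\mathbb R$,
$$\|F(\xi+\alpha s)\|^2-\|F(\xi)\|^2=\|D\|^2+2F(\xi)^\top\big(D-\alpha F'(\xi)s\big)\ge\big(c_1-O(\omega a)\big)\alpha^2\tag{10}$$
with an absolute $c_1>0$. For large $m$, the point $\xi$ is thus the unique minimizer on the line. At all points used below, (a) and (b) of Lemma 7 therefore imply (c).

*Step 6: The rounds.* We show that round $i\le i_*$ begins at $\xi_{i-1}$, with residual $\eta_{i-1}$, in state $\Pi\tilde G_iH_i$. For $i=1$ this holds because $N_0=G_1H_1E_1=\tilde G_1H_1$.

Index the chain $\tilde G_i$ by $-\ell\le l\le\ell$, and let $F^{(l)}$ be the residuals prescribed in Lemma 7(a). They arise from $\eta_{i-1}$ by removing, one at a time, the components of its projection onto $W_i$. That projection is $\eta_{i-1}-\eta_i$, a multiple of $z_i$. By (8), the corresponding points are
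$$\xi^{(l)}=\xi_{i-1}+N_{i-1}(F^{(l)}-\eta_{i-1})=\xi_i+N_i(F^{(l)}-\eta_i).$$
So both $\Lambda_{i-1}$ and $\Lambda_i$ take the value $F^{(l)}$ at $\xi^{(l)}$.

By Lemma 9(i), $F^{(l)}$ lies within $a/12$ of $\eta_{i-1}$ for $l<0$, and within $a/12$ of $\eta_i$ for $l\ge0$. Since $a/12+O(\omega a^2)<a/10$, the map $F$ coincides near $\xi^{(l)}$ with $\Lambda_{i-1}$ or $\Lambda_i$, respectively. This proves (a). Condition (b) follows from (8), and (c) from (10).

After $2\ell+1$ steps we are thus at $\xi_i$, with residual $\eta_i$, in state $\Pi H_i\bar N_{i-1}^{-1}\bar N_iE_{i+1}$. If $j<m$, this state is
$$\Pi G_{i+1}H_{i+1}E_{i+1}=\Pi\tilde G_{i+1}H_{i+1}.$$
If $j=m$, then by Lemma 10(ii) it is
$$\Pi\,R^{(\varphi)}\,\Omega_1^{(\varphi-1)}\cdots\Omega_7^{(\varphi-7)}\,\tilde G_{i+1}H_{i+1}.$$
In the latter case fifteen chains precede $\tilde G_{i+1}$. They belong to mutually orthogonal subspaces of $Y$, each fixed by all factors to its right. Since $\eta_i\perp Y$, Lemma 7 and (10) delete them by trivial steps. This completes the induction.

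*Step 7: The count.* Inequality (4) holds for at least $(2\ell+1)i_*\ge c_2\,\ell\,\omega^2m^2$ steps. Given $n$ and $h$, take $\omega=\lfloor h/C_1\rfloor$ and $\ell=\lceil C_2\log(nh)\rceil$. Let $m$ be the largest even integer with $16+18\ell m\le n$.

For suitable $C_1$ and $C_2$ we have $F\in\mathcal F(n,\kappa_0,h)$ and $\nu\le a^6$. For suitable $h_0$ and $C$, the number $m$ is as large as required and at least $n/(40\ell)$. The number of steps is then at least a constant times $n^2h^2/\ell$. □

## 7 Conclusion and Outlook

Fix a sufficiently large condition bound, and let $h\ge h_0$ and $n\ge C\log h$. The worst-case number of admissible steps needed to halve the residual then lies between constant multiples of $n^2h^2/\log(nh)$ and $n^2h^2$. Already at a fixed level of nonlinearity, the $n$ steps of the affine theory become nearly $n^2$. By Theorem 8, no bound for exact line-searches can be independent of $n$ and polynomial in $h$ and in the GMRES cost of the linearizations. Refusing poor steps restores the bound $O(n(1+h))$, as noted in Section 3.

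Both examples use singular matrices $A_k$, but do not depend on exact singularity. The adjugate steps and the $\sigma_k$ are nonzero and the line minimizers are unique, so the finitely many iterates depend continuously on $F$. The residual bounds therefore persist under all sufficiently small uniform $C^1$ perturbations. We have not estimated how small these must be. Our absolute constants are also very large, so the examples say little about typical behavior.

The results apply to the full update and to its mathematically equivalent compact variant (0) in [GSW07]. They do not cover the approximate variants (1) and (2), or the limited memory scheme. It remains open whether the logarithmic gap can be closed, and whether the quadratic lower bound persists when GMRES solves all linearizations in a bounded number of steps.

## References

[BN89] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

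[DJYZ26] L. Ding, Q. Jin, J. Yang, and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[Gri86] A. Griewank. The "global" convergence of Broyden-like methods with a suitable line search. *J. Austral. Math. Soc. Ser. B*, 28:75–92, 1986.

[GSW07] A. Griewank, S. Schlenkrich, and A. Walther. Adjoint Broyden a la GMRES. MATHEON preprint, 2007.

[GSW08] A. Griewank, S. Schlenkrich, and A. Walther. Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps. *Optim. Methods Softw.*, 23:215–225, 2008.

[Her74] D. A. Herrero. Normal limits of nilpotent operators. *Indiana Univ. Math. J.*, 23:1097–1108, 1974.

[HRX26] Y. He, L. Rebholz, and M. Xiao. NGMRES convergence analysis and proof of acceleration for contractive and noncontractive iterations. arXiv:2607.14268, 2026.

[JJM24] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267, 2024.

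[JM24] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

[KP17] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 219:271–286, 2017.

[LYZ21] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.

[NRT92] N. M. Nachtigal, S. C. Reddy, and L. N. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.*, 13:778–795, 1992.

[OR70] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[Pow84] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Lecture Notes in Math.* 1066, pages 122–141. Springer, 1984.

[PT17] B. Polyak and A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810, 2017.

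[Rod24] A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.

[SW09] S. Schlenkrich and A. Walther. Global convergence of quasi-Newton methods based on adjoint Broyden updates. *Appl. Numer. Math.*, 59:1120–1136, 2009.

[YG26] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
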